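# A calibrated preconditioner for randomized Cholesky-QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm *rpCholesky-QR* of Garrison and Ipsen smooths an $m\times n$ matrix, samples $c$ of its rows, and preconditions with the triangular factor of the sample. For a condition number $1+\epsilon$, this can take on the order of $n\ln n/\epsilon^2$ rows. We ask whether the triangular factor makes full use of the sample, and show that it does not.

Walsh–Hadamard smoothing makes all leverage scores nearly equal, so each sampled row supplies an approximate linear equation for the inverse Gram matrix. We use these equations to compute, from the same sample, a triangular preconditioner that needs only $c=O(n/\epsilon^2+n\ln^{3/2}n/\epsilon)$ rows. The bound holds for every matrix of full column rank, provided $\epsilon\ge C n^{\gamma-1/2}\sqrt{\ln m}$ for a fixed $\gamma>0$, and its first term is optimal. It holds for all $\epsilon$ under leverage score sampling. The proof rests on a sharpened concentration inequality for Gaussian matrices.

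## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$ and thin QR factorization $A=QR$. The algorithm *rpCholesky-QR* [13] forms $A_s=S\mathcal FA$, where $\mathcal F$ is a random orthogonal matrix and $S$ samples $c$ rows uniformly with replacement. It factors $A_s=Q_sR_s$, and applies Cholesky-QR to $A_1=AR_s^{-1}$. By [13, section 4], the sampling amount

$$c\ge 2m\mu\left(1+\frac\epsilon3\right)\frac{\ln(n/\delta)}{\epsilon^2}\tag{1.1}$$

gives $\kappa(A_1)\le\sqrt{(1+\epsilon)/(1-\epsilon)}$ with probability at least $1-\delta$. The coherence $\mu$ is the largest of the leverage scores $\|e_i^T\mathcal FQ\|_2^2$.

In (1.1), smoothing serves only to bound the leverage scores from above. But a Walsh–Hadamard transform with random signs does more: it makes every leverage score almost equal to $n/m$. Thus we know the scores approximately without computing them, and $R_s$ ignores this information.

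*Can a better preconditioner be computed from the same matrix $A_s$?*

### 1.1. Contributions

The answer is yes, and the gain is the whole logarithmic factor in (1.1) once $\epsilon\le\ln^{-3/2}n$.

1. If the leverage scores of the sampled rows are known, then (1.1) can be replaced by
$$c\ge C\,m\mu\left(\frac1{\epsilon^2}+\frac{\ln^{3/2}(n/\delta)}{\epsilon}\right).$$
A similar bound holds for approximate scores (Theorem 3.1, Corollary 3.2).
2. With Walsh–Hadamard smoothing and $\epsilon\ge Cn^{\gamma-1/2}\sqrt{\ln m}$, the matrix $A_s$ alone suffices. For every $A$, the sampling amount is $O(n/\epsilon^2+n\ln^{3/2}n/\epsilon)$ (Corollary 3.3). On the test matrices of [13], the factor $R_s$ needs order $n\ln n/\epsilon^2$ rows with this transform (Proposition 2.2).
3. The new preconditioner is upper triangular. For $c\ge n\ln^4n$, it costs $O(cn^2)$ operations in the setting of item 2, as does $R_s$.
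4. The term $n/\epsilon^2$ in item 2 is optimal. A bound on the coherence alone does not allow the logarithm to be removed. Even exactly equal scores can require order $n\ln n/\epsilon$ rows (Theorem 5.1).
5. For the analysis we prove $\mathbb E\|X\|_2\le C(\sigma+v\ln n)$ for centered symmetric Gaussian matrices (Theorem 4.1). The corresponding bound in [4, 5] has $v\ln^{3/2}n$.

The results have limits. A factor $\sqrt{\ln n}$ separates the upper and lower bounds on the coefficient of $1/\epsilon$. Item 2 does not cover the cosine and Hartley transforms, whose entries differ in magnitude. There is no gain for constant $\epsilon$. The analysis is in exact arithmetic, the constants are not optimized, and we report no experiments.

### 1.2. Existing work

**Independent sampling.** Bounds of the form (1.1) go back to Rudelson [18] and follow from matrix concentration inequalities [23]. They underlie the analyses of Blendenpik [3, 14], the subsampled randomized Hadamard transform [22], and sampling by effective resistances [20]. A coupon collector example shows that order $n\ln n$ rows can be needed for full rank [22], [2, section 5.3]. All of these results estimate $A^TA$ by the Gram matrix of the sample. We know of no earlier bound for these sampling schemes that holds for all matrices and has no logarithm in the coefficient of $\epsilon^{-2}$.

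**Other sketches.** The logarithm can be avoided by changing the sketch. Examples are deterministic row selection with access to all of $A$ [6], sparse embeddings [9], and a second round of signs and Walsh transforms [26]. Oblivious subspace embeddings need order $n/\epsilon^2$ rows [15]. Epperly and Webber [12] identify the minimax optimal embeddings for sketch-and-solve and the randomized SVD. In contrast, we keep the sketch and change what is computed from it. A precedent for this viewpoint is the shrinkage estimator in [21] for least squares solutions from Gaussian sketches.

**Tools.** Correcting a sample estimate with known population quantities is called calibration in survey sampling [11]. Equations that equalize leverage scores also occur in Tyler's estimator [25]. The bias of an inverted sketch is studied in [10], and we avoid it with the stochastic Neumann series of [1]. The iteration in Algorithm 3.1 is the semi-iterative method of Nemirovskii and Polyak [16], which is Brakhage's method [8] with $\nu=1/2$. Inequalities like (3.4) are standard for Nyström approximations [7].

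The interpolation in section 4 is due to Bandeira, Boedihardjo and van Handel [4], and the role of crossing terms was identified by Tropp [24]. The new step there is Lemma 4.3, which bounds a crossing term by the quantity whose derivative it is.

### 1.3. Overview

Section 2 describes the sampling model and the accuracy of $R_s$. Section 3 presents and analyzes the calibrated preconditioner. Section 4, which depends only on Lemma 2.1, proves the concentration inequality. Section 5 contains the lower bounds.

### 1.4. Notation

Throughout, $n\ge2$, and $\kappa(\cdot)$ is the ratio of the extreme singular values. The letter $C$ denotes absolute constants whose value may change.

The space $\mathbb S$ of real symmetric $n\times n$ matrices has the inner product $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. We write $M\circ M'\equiv(MM'+M'M)/2$. The identity map on $\mathbb S$ is $\mathcal I$, and $[M]$ is the rank-one map $M'\mapsto\langle M,M'\rangle M$. Thus $[\mathcal TM]=\mathcal T[M]\mathcal T^*$ for linear maps $\mathcal T$. The semidefinite order $\preceq$ applies to symmetric matrices and to self-adjoint maps on $\mathbb S$.

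## 2. The triangular factor of the sample

We introduce a model that covers two sampling schemes (section 2.1), and determine the accuracy of $R_s$ (section 2.2).

### 2.1. Sampling model

Let $G\equiv A^TA$. We observe independent copies $a_1,\dots,a_c$ of a random vector $a\in\mathbb R^n$ with

$$\mathbb E\,aa^T=G,\qquad \ell(a)\equiv a^TG^{-1}a\le N,\tag{2.1}$$

where $N$ is known. We call $\ell(a)$ the *score* of $a$. Its mean is $n$, so $N\ge n$.

- *Uniform sampling.* For fixed $\mathcal F$, let $a^T=\sqrt m\,e_i^T\mathcal FA$ with $i$ uniform. The score is $m$ times the leverage score, and $N=m\mu$ is admissible. The rows of $A_s$ are $a_i^T/\sqrt c$.
- *Leverage score sampling.* Let $a^T=e_i^TA/\sqrt{\pi_i}$ with probability $\pi_i\equiv\|e_i^TQ\|_2^2/n$. Every score equals $N=n$.

### 2.2. Accuracy of the triangular factor

We use the matrix Bernstein inequality in the following form.

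**Lemma 2.1.** Let $Z_i$ be independent positive semidefinite matrices of order $k$, with $\|Z_i\|_2\le\rho$ and $M\equiv\sum_i\mathbb EZ_i$. For $u>0$ and $0<\vartheta\le1$, with probability at least $1-2ke^{-u}$,

$$\pm\Big(\sum_iZ_i-M\Big)\preceq\vartheta M+\frac{3\rho u}{\vartheta}I.$$

*Proof.* Let $W\equiv M+(3\rho u/\vartheta^2)I$ and $r\equiv\vartheta^2/(3u)$. The centered matrices $W^{-1/2}(Z_i-\mathbb EZ_i)W^{-1/2}$ have norm at most $r$, and so does the sum of their expected squares. By [23, Theorem 1.4], the norm of their sum exceeds $\vartheta$ with probability at most

$$2k\exp\left(-\frac{\vartheta^2}{2r(1+\vartheta/3)}\right)\le2ke^{-u}.\qquad\square$$

For a batch of $b\ge3Nu$ samples, the choice $\vartheta=\sqrt{3Nu/b}$ gives

$$\Big\|\frac1b\sum_iG^{-1/2}a_ia_i^TG^{-1/2}-I\Big\|_2\le2\sqrt{\frac{3Nu}b}\tag{2.2}$$

with probability at least $1-2ne^{-u}$. This is (1.1) up to constants. The logarithm is needed for matrices of the form used in [13, section 5.1].

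**Proposition 2.2.** Let $n\le m$ be powers of two, and let $A=\begin{bmatrix}R_A\\0\end{bmatrix}$ with $R_A$ nonsingular. Let $\mathcal F=F_TD$, where $F_T$ is the orthogonal Walsh–Hadamard matrix in Sylvester's ordering and $D$ is a diagonal sign matrix. If $n\to\infty$ and $c/(n\ln^3n)\to\infty$, then with probability tending to one,

$$\kappa(AR_s^{-1})^2\ge1+(1-o(1))\sqrt{2n\ln n/c}.$$

*Proof.* Up to scale, $\mathcal FQ$ consists of $m/n$ copies of one orthogonal matrix of order $n$. Hence the squared singular values of $S\mathcal FQ$ are proportional to the loads of $n$ bins that receive $c$ uniformly random balls. The smallest load is at most $c/n$. In the stated range, the largest load is $c/n+(1+o(1))\sqrt{2c\ln n/n}$ with probability tending to one [17, Theorem 1]. Finally, $\kappa(AR_s^{-1})=\kappa(S\mathcal FQ)$ by [13, section 4]. $\square$

## 3. Calibrated preconditioner

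We present the algorithm in section 3.1, its bounds in section 3.2, and the proof in section 3.3.

### 3.1. The algorithm

Suppose that the samples carry labels $\tilde\ell_i\approx\ell(a_i)$. Then $a_i^TG^{-1}a_i\approx\tilde\ell_i$ is a linear system for $G^{-1}$, which is underdetermined for $c\ll n^2$. However, it constrains the directions in $\mathbb S$ along which $aa^T$ has large variance, and these directions cause the logarithm in (2.2).

Algorithm 3.1 changes coordinates with a preliminary preconditioner and forms a nearly unbiased estimate of the inverse Gram matrix. It then corrects this estimate with $d$ steps of an iteration for the linear system.

**Algorithm 3.1** (Calibrated preconditioner)

**Input:** Samples $a_1,\dots,a_c$, labels $\tilde\ell_i$, bound $N$, parameter $t>1$, iteration count $d$

**Output:** Upper triangular preconditioner $R_*$

1. *Partition.* Set $J=\lceil t\rceil+2$. Fix disjoint index sets $K_0,K_1,K_2$ of size $\lfloor c/5\rfloor$, sets $K_3,\dots,K_J$ of size $\lfloor c/(5J)\rfloor$, and a set $K_P$ of size $p=\min\{\lfloor c/5\rfloor,\lceil100Nt^3\rceil\}$.
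2. *Change coordinates.* Compute the triangular QR factor $R_0$ of the matrix with rows $a_i^T/\sqrt{|K_0|}$, $i\in K_0$. Set
$$z_i=R_0^{-T}a_i,\qquad\widehat G_j=\frac1{|K_j|}\sum_{i\in K_j}z_iz_i^T.$$
3. *Estimate the inverse.* Set $H_{J+1}=I$, and for $j=J,\dots,1$,
$$H_j=I+(I-\widehat G_j)\circ H_{j+1}.$$
4. *Calibrate.* Define
$$\Phi(M)=\frac1{4Np}\sum_{i\in K_P}(z_i^TMz_i)\,z_iz_i^T,\qquad B=\frac1{4Np}\sum_{i\in K_P}\tilde\ell_i\,z_iz_i^T.$$
Set $\Omega_{-1}=\Omega_0=H_1$, and for $k=0,\dots,d-1$,
$$(2k+3)\,\Omega_{k+1}=2(2k+1)\big(\Omega_k+2(B-\Phi(\Omega_k))\big)-(2k-1)\,\Omega_{k-1}.$$
5. *Recover $R_*$.* Compute the Cholesky factorization $\Omega_d^{-1}=T^TT$, and set $R_*=TR_0$.

One application of $\Phi$ costs $O(pn^2)$ operations. For $d\le t$, the total cost is $O(cn^2+Nn^2t^4)$. The matrix $R_*$ replaces $R_s$ in *rpCholesky-QR*, whose remaining steps are unchanged.

### 3.2. Analysis of the calibrated preconditioner

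**Theorem 3.1.** There is an absolute constant $C_0$ with the following property. Assume (2.1). Let $0<\delta\le1/2$, $t\equiv\ln(n/\delta)$ and $0<\epsilon\le t^{-1/2}$, and let $d$ be an integer with $1\le d\le t$. Suppose that

$$|\tilde\ell_i-\ell(a_i)|\le\zeta N\quad\text{for }i\in K_P,\qquad\text{where }\ \zeta\le7^{-d}\epsilon/4.$$

If

$$c\ge C_0N\left(\frac{t^2}{d^2\epsilon^2}+\frac{t^{3/2}}\epsilon\right),\tag{3.1}$$

then with probability at least $1-\delta$, Algorithm 3.1 does not break down, and $A_1\equiv AR_*^{-1}$ satisfies

$$\|I-A_1^TA_1\|_2\le\epsilon,\qquad\kappa(A_1)\le\sqrt{\frac{1+\epsilon}{1-\epsilon}}.\tag{3.2}$$

The proof is in section 3.3. We add three comments.

1. The assumption $\epsilon\le t^{-1/2}$ loses nothing. For larger $\epsilon$ we have $t/\epsilon^2\le t^{3/2}/\epsilon$, so by (2.2) the factor $R_s$ already achieves (3.2) under (3.1).
2. The errors in the labels may be arbitrary, and may depend on the whole sample.
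3. A larger $d$ reduces the sampling amount but requires more accurate labels. The logarithm disappears from the first term of (3.1) when $d$ is a fixed fraction of $t$.

**Corollary 3.2** (Exact scores). Let $\delta,t,\epsilon$ be as in Theorem 3.1. If $\tilde\ell_i=\ell(a_i)$, $d=\lfloor t\rfloor$ and

$$c\ge4C_0N\left(\frac1{\epsilon^2}+\frac{\ln^{3/2}(n/\delta)}\epsilon\right),$$

then (3.2) holds with probability at least $1-\delta$. This applies with $N=\tilde\ell_i=n$ to leverage score sampling from any $A$, and to uniform sampling when $\mu=n/m$.

*Proof.* We have $\zeta=0$ and $t/d\le2$. If $\mu=n/m$, then all leverage scores are equal, because they sum to $n$. $\square$

The matrices in Proposition 2.2 have $\mu=n/m$. For them, calibration reduces $\kappa(A_1)-1$ from order $\sqrt{n\ln n/c}$ to $O(\sqrt{n/c})$.

If $A$ is the weighted incidence matrix of a connected graph with one column deleted, then Corollary 3.2 applies to edges sampled by effective resistance [20]. The resulting spectral approximation $R_*^TR_*$ is in general dense.

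**Corollary 3.3** (Walsh–Hadamard smoothing). Let $A\in\mathbb R^{m\times n}$ have rank $n$. Let $\mathcal F=F_TD$, where $F_T$ is orthogonal with entries $\pm1/\sqrt m$, and $D$ is diagonal with independent uniformly random signs. Let $0<\gamma<1/2$ with $n^\gamma\ge7$, and assume

$$Cn^{\gamma-1/2}\sqrt{\ln m}\le\epsilon\le(2\ln n)^{-1/2},\qquad c\ge Cn\left(\frac1{\gamma^2\epsilon^2}+\frac{\ln^{3/2}n}\epsilon\right).$$

Run Algorithm 3.1 on the rows of $\sqrt c\,A_s$, with $N=2n$, $\tilde\ell_i=n$, $t=2\ln n$ and $d=\lfloor\gamma\log_7n\rfloor$. Then (3.2) holds with probability at least $1-2/n$.

*Proof.* Row $i$ has score $\xi^TQQ^T\xi$, where $\xi\equiv\sqrt m\,DF_T^Te_i$ is a vector of independent random signs. The Hanson–Wright inequality [19] gives

$$\mathbb P\big(|\xi^TQQ^T\xi-n|>u\big)\le2e^{-u^2/(Cn)},\qquad0<u\le n.$$

The assumptions on $\epsilon$ make $\ln m$ at most a small multiple of $n$. Hence there is an absolute constant $C_1$ such that, with probability at least $1-1/m$, all $m$ scores are within $C_1\sqrt{n\ln m}\le n$ of $n$.

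Fix such a $D$. Then (2.1) holds with $N=2n$, and we may take $\zeta=C_1\sqrt{\ln m/n}$. Since $7^d\le n^\gamma$, we have $7^d\zeta\le\epsilon/4$. Moreover $t/d\le8/\gamma$. Apply Theorem 3.1 with $\delta=1/n$. $\square$

Corollary 3.3 is the reason for section 4. Since $\zeta$ is only polynomially small, we can afford no more than $d=O(\ln n)$ iterations. To remove the logarithm with the inequality of [4], our argument would need $d$ of order $\ln^{3/2}n$.

### 3.3. Proof of Theorem 3.1

Set $L\equiv c/N$ and $L_j\equiv|K_j|/N$. From (3.1) and $\epsilon\le t^{-1/2}$ follows $L\ge C_0t^2$. Hence

$$L_j\ge L/6\quad(j\le2),\qquad L_j\ge L/(32t)\ge C_0t/32\quad(j\ge3).$$

The constants $C$ below do not depend on $C_0$, which we take sufficiently large.

We apply Lemma 2.1 and Corollary 4.2 a total of $2J+4\le e^{2t}$ times, always with $u=5t$. Each application fails with probability at most $2n^2e^{-5t}\le e^{-3t}$. Thus all of them succeed with probability at least $1-e^{-t}\ge1-\delta$. There are seven steps.

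**1. Bound the errors of the batches.** Let $G_0\equiv R_0^{-T}GR_0^{-1}$. Its eigenvalues are the reciprocals of those of the average in (2.2) for $K_0$. Hence

$$\|I-G_0\|_2\le\eta\equiv C\sqrt{t/L}\le1/8.$$

From now on, condition on the samples in $K_0$. The remaining $z_i$ are independent, with

$$\mathbb E\,z_iz_i^T=G_0,\qquad z_i^TG_0^{-1}z_i=\ell(a_i),\qquad\|z_i\|_2^2\le2N.$$

By (2.2), the errors $E_j\equiv\widehat G_j-G_0$ satisfy

$$\|E_j\|_2\le C\sqrt{t/L_j}\le1/8,\qquad1\le j\le J.\tag{3.3}$$

We choose the constant in $\eta$ so that also $\|E_2\|_2\le\eta$. Applied to $K_P$, (2.2) gives $\|\widehat G_P\|_2\le2$.

**2. Bound the map $\Phi$.** With $Z_i\equiv z_iz_i^T/\sqrt{4Np}$ we have

$$\Phi=\sum_{i\in K_P}[Z_i],\qquad\Phi(I)=\sum_{i\in K_P}Z_i^2\preceq\tfrac12\widehat G_P\preceq I.$$

Since $\Phi$ preserves the semidefinite order, $\|\Phi(M)\|_2\le\|M\|_2$ for $M\in\mathbb S$. This bounds its eigenvalues, so $0\preceq\Phi\preceq\mathcal I$. The same argument shows $0\preceq\bar\Phi\preceq\mathcal I$ for $\bar\Phi\equiv\mathbb E\Phi$.

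Each $[Z_i]$ has norm $\|Z_i\|_F^2\le N/p$. Lemma 2.1 on the space $\mathbb S$, with $\vartheta=1/2$, gives

$$\bar\Phi\preceq2\Phi+\beta\mathcal I,\qquad\beta\equiv60Nt/p\le C(t/L+t^{-2}).\tag{3.4}$$

From now on, also condition on the samples in $K_P$.

For $Y\in\mathbb S$ and $y\in\mathbb R^n$ we have $y^TY^2y=\sum_k\langle Y,(ye_k^T+e_ky^T)/2\rangle^2$. Therefore random matrices $Y_i\in\mathbb S$ satisfy

$$\sum_i\mathbb E[Y_i]\preceq\alpha\Phi\quad\Longrightarrow\quad\sum_i\mathbb EY_i^2\preceq\alpha\sum_{i\in K_P}Z_i^2\preceq\alpha I.\tag{3.5}$$

Here and below, $\mathbb E[Y_i]$ is the mean of the rank-one map $[Y_i]$.

Finally, $E_j=\sum_{i\in K_j}(W_i-\mathbb EW_i)$, where $W_i\equiv z_iz_i^T/|K_j|$ and

$$\sum_{i\in K_j}\mathbb E[W_i]=\frac4{L_j}\bar\Phi,\qquad\sum_{i\in K_j}\mathbb EW_i^2\preceq\frac4{L_j}I,\qquad\|W_i\|_F\le\frac2{L_j}.\tag{3.6}$$

**3. Express the error after calibration.** Induction shows that $\Omega_k=\Omega_0+g_k(\Phi)(B-\Phi(\Omega_0))$ for polynomials $g_k$. The residual polynomials $f_k(x)\equiv1-xg_k(x)$ satisfy $f_{-1}=f_0=1$ and

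$$(2k+3)f_{k+1}=2(1-2x)(2k+1)f_k-(2k-1)f_{k-1}.$$

Write $f\equiv f_d$ and $g\equiv g_d$. Solving the recurrence gives

$$f(\sin^2\varphi)=\frac{\sin((2d+1)\varphi)}{(2d+1)\sin\varphi}=1-\frac2{2d+1}\sum_{k=-d}^d\sin^2(k\varphi).$$

Since $|\sin k\varphi|\le|k|\,|\sin\varphi|$, we obtain for $0\le x\le1$

$$|f(x)|\le1,\qquad xf(x)^2\le\frac1{4d^2},\qquad|1-f(x)|\le2d\sqrt x.\tag{3.7}$$

Thus $\mathcal K\equiv\mathcal I-f(\Phi)$ commutes with $\Phi$, and

$$\mathcal K^2\preceq4\mathcal I,\qquad\mathcal K^2\preceq4d^2\Phi.\tag{3.8}$$

The recurrence also shows that the absolute values of the coefficients of $(2k+1)f_k$ sum to at most $7^k$. Hence those of $g$ sum to at most $7^d$.

By the assumption on the labels, $\Xi\equiv B-\Phi(G_0^{-1})$ satisfies $\|\Xi\|_2\le\zeta\|\widehat G_P\|_2/4\le\zeta$. Since $\Phi$ does not increase the two-norm,

$$\Omega_d-G_0^{-1}=f(\Phi)(H_1-G_0^{-1})+g(\Phi)\Xi,\qquad\|g(\Phi)\Xi\|_2\le7^d\zeta\le\epsilon/4.\tag{3.9}$$

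**4. Expand the initial error.** From $\|I-\widehat G_j\|_2\le1/4$ follows $\|H_j\|_2\le2$ for all $j$, and then $\|H_2-I\|_2\le4\eta$. Let $\mathcal J(M)\equiv(I-G_0)\circ M$. Since $G_0^{-1}=I+\mathcal J(G_0^{-1})$,

$$H_j-G_0^{-1}=\mathcal J(H_{j+1}-G_0^{-1})-E_j\circ H_{j+1}.$$

Unrolling gives

$$H_1-G_0^{-1}=-E_1-\sum_{j=1}^J\mathcal T_j(E_j)+\mathcal J^J(I-G_0^{-1}),\tag{3.10}$$

where

$$\mathcal T_1(M)\equiv M\circ(H_2-I),\qquad\mathcal T_j(M)\equiv\mathcal J^{j-1}(M\circ H_{j+1})\quad(j\ge2).$$

In both the two-norm and the Frobenius norm, $\mathcal T_j$ has induced norm at most $\tau_j$, where $\tau_1\equiv4\eta$ and $\tau_j\equiv2\eta^{j-1}$ for $j\ge2$. The map $\mathcal T_j$ and this bound depend only on the batches $K_{j+1},\dots,K_J$, which are independent of $E_j$.

We bound the last term of (3.10) in the Frobenius norm, where $f(\Phi)$ is a contraction. Since $J-2\ge\ln n$,

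$$\|f(\Phi)\mathcal J^J(I-G_0^{-1})\|_2\le\sqrt n\,\eta^J\le\eta^2\le Ct/L.\tag{3.11}$$

**5. Bound the leading term.** We apply Corollary 4.2 to $Y_i\equiv f(\Phi)W_i$, $i\in K_1$. By (3.4), (3.6) and (3.7), we may take

$$r=\frac CL,\qquad v^2=\frac CL\left(\frac1{d^2}+\beta\right).$$

For $\sigma$, use $Y_i^2\preceq2W_i^2+2(\mathcal KW_i)^2$. By (3.4), (3.6) and (3.8),

$$\sum_i\mathbb E[\mathcal KW_i]\preceq\frac CL\,\mathcal K(2\Phi+\beta\mathcal I)\mathcal K\preceq\frac CL(1+\beta d^2)\Phi.$$

Hence (3.5) and (3.6) allow $\sigma^2=C(1+\beta d^2)/L$. Since $d\le t$ and $t\sqrt\beta\le C(1+t^{3/2}/\sqrt L)$, Corollary 4.2 yields

$$\|f(\Phi)E_1\|_2\le C\left(\frac t{d\sqrt L}+\frac{t^{3/2}}L\right).\tag{3.12}$$

**6. Bound the higher-order terms.** Fix $j$ and condition on $K_{j+1},\dots,K_J$. Write

$$f(\Phi)\mathcal T_j(E_j)=\mathcal T_j(E_j)-\mathcal K\mathcal T_j(E_j).$$

By (3.3), the first term has two-norm at most $C\tau_j\sqrt{t/L_j}$.

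For the second term, let $Y_i\equiv\mathcal K\mathcal T_jW_i$, $i\in K_j$. From $\bar\Phi\preceq\mathcal I$ follows

$$\sum_i\mathbb E[Y_i]=\frac4{L_j}\mathcal K\mathcal T_j\bar\Phi\mathcal T_j^*\mathcal K\preceq\frac{4\tau_j^2}{L_j}\mathcal K^2.$$

By (3.5) and (3.8), Corollary 4.2 applies with

$$\sigma=\frac{4\tau_jd}{\sqrt{L_j}},\qquad v=\frac{4\tau_j}{\sqrt{L_j}},\qquad r=\frac{4\tau_j}{L_j}.$$

Since $d\le t\le L_j$, we obtain $\|f(\Phi)\mathcal T_j(E_j)\|_2\le C\tau_jt/\sqrt{L_j}$. Summing separately over $j\le2$ and $j\ge3$ gives

$$\sum_{j=1}^J\|f(\Phi)\mathcal T_j(E_j)\|_2\le C\frac{\eta t}{\sqrt L}+C\eta^2\sqrt t\le C\frac{t^{3/2}}L.\tag{3.13}$$

**7. Combine the bounds.** From (3.9)–(3.13) and (3.1) follows, for large $C_0$,

$$\|\Omega_d-G_0^{-1}\|_2\le C\left(\frac t{d\sqrt L}+\frac{t^{3/2}}L\right)+\frac\epsilon4\le\frac\epsilon2.$$

Hence the eigenvalues of $G_0^{1/2}\Omega_dG_0^{1/2}$ lie in $[1-\epsilon,1+\epsilon]$. As $\epsilon<1$, the matrix $\Omega_d$ is positive definite. The matrix $A_1^TA_1=T^{-T}G_0T^{-1}$ has the same eigenvalues, because $T^{-1}T^{-T}=\Omega_d$. This proves (3.2). $\square$

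## 4. A concentration inequality

We state the inequality in section 4.1, bound crossing terms in section 4.2, and complete the proof in section 4.3.

### 4.1. Gaussian series and independent sums

Let $X=\sum_ig_iM_i$ be a finite sum with $M_i\in\mathbb S$ and independent standard normal $g_i$. Let $\sigma,v>0$ satisfy

$$\sum_iM_i^2\preceq\sigma^2I,\qquad\sum_i[M_i]\preceq v^2\mathcal I.$$

Bandeira, Boedihardjo and van Handel [4, Corollary 2.2 and Lemma 2.5] prove

$$\mathbb E\|X\|_2\le2\sigma+C\sqrt{\sigma v}\,(\ln n)^{3/4}.\tag{4.1}$$

This is $(2+o(1))\sigma$ when $v\ln^{3/2}n=o(\sigma)$. The next theorem needs only $v\ln n=o(\sigma)$.

**Theorem 4.1.** For $0<\vartheta\le1$ and $u>0$,

$$\mathbb P\Big(\|X\|_2\ge e^{\vartheta^2/4}\big(2\sigma+vu/\vartheta\big)\Big)\le2ne^{-u}.$$

The proof is in section 4.3. Symmetrization, as in [18], extends the bound to independent sums.

**Corollary 4.2.** Let $Y_i\in\mathbb S$ be independent random matrices with

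$$\sum_i\mathbb EY_i^2\preceq\sigma^2I,\qquad\sum_i\mathbb E[Y_i]\preceq v^2\mathcal I,\qquad\|Y_i\|_F\le r.$$

For $u\ge\ln(2n)$, with probability at least $1-e^{-u}$,

$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_2\le C\big(\sigma+vu+ru^{3/2}\big).$$

*Proof.* Write $|\xi|_u\equiv(\mathbb E|\xi|^u)^{1/u}$. Let $\hat\sigma^2$ and $\hat v^2$ be the largest eigenvalues of $\sum_iY_i^2$ and $\sum_i[Y_i]$. Apply Gaussian symmetrization, and then integrate the tail bound of Theorem 4.1 with $\vartheta=1$, conditionally on the $Y_i$. This gives

$$\Big|\,\big\|\textstyle\sum_i(Y_i-\mathbb EY_i)\big\|_2\Big|_u\le\sqrt{2\pi}\,\Big|\,\big\|\sum_ig_iY_i\big\|_2\Big|_u\le C\big(|\hat\sigma|_u+u|\hat v|_u\big).$$

By Lemma 2.1, for every $w>0$ we have $\hat\sigma^2\le2\sigma^2+3r^2w$ and $\hat v^2\le2v^2+3r^2w$, except with probability $4n^2e^{-w}$. Hence $|\hat\sigma|_u\le C(\sigma+r\sqrt u)$ and $|\hat v|_u\le C(v+r\sqrt u)$. Markov's inequality for the $u$th moment completes the proof. $\square$

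### 4.2. Crossing terms

**Lemma 4.3.** Let $(U_i)$ and $(V_j)$ be finite families of symmetric matrices with $\sum_i[U_i]\preceq v^2\mathcal I$ and $\sum_j[V_j]\preceq v^2\mathcal I$. Let $P_1,\dots,P_4$ be symmetric positive definite, and let $s_1,\dots,s_4>0$ sum to one. Define

$$\omega_U(k,l)\equiv(s_k+s_l)\sum_i\operatorname{tr}\Big(U_iP_k^{s_k/(s_k+s_l)}U_iP_l^{s_l/(s_k+s_l)}\Big),$$

and $\omega_V(k,l)$ likewise. Then

$$\Big|\sum_{i,j}\operatorname{tr}\big(U_iP_1^{s_1}V_jP_2^{s_2}U_iP_3^{s_3}V_jP_4^{s_4}\big)\Big|\le\frac{v^2}2\big(\omega_U(4,1)+\omega_U(2,3)+\omega_V(1,2)+\omega_V(3,4)\big).$$

*Proof.* Abbreviate $M^{kl}\equiv P_k^{s_k/2}MP_l^{s_l/2}$. Written out in entries, the sum on the left is

$$\sum_{a,b,a',b'}\Big(\sum_i(U_i^{41})_{ab}(U_i^{23})_{a'b'}\Big)\Big(\sum_j(V_j^{12})_{ba'}(V_j^{34})_{b'a}\Big).$$

This is the inner product of two arrays, so its magnitude is at most half the sum of their squared norms. The squared norm of the first array is $v^4\operatorname{tr}(\Gamma\Gamma')$, where $\Gamma$ and $\Gamma'$ are the Gram matrices of the families $(U_i^{41}/v)$ and $(U_i^{23}/v)$. With $\tau\equiv s_4+s_1$, Young's inequality for traces gives

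$$\operatorname{tr}(\Gamma\Gamma')\le\tau\operatorname{tr}\Gamma^{1/\tau}+(1-\tau)\operatorname{tr}(\Gamma')^{1/(1-\tau)}.$$

Now $\Gamma=\mathcal U^*\mathcal P\mathcal U$. Here $\mathcal U:e_i\mapsto U_i/v$ is a contraction into the space of all square matrices, and $\mathcal P(M)\equiv P_4^{s_4}MP_1^{s_1}$ is positive definite on that space.

For a unit vector $y$ we have $\|\mathcal Uy\|_F\le1$. Jensen's inequality in an eigenbasis of $\mathcal P$ therefore gives

$$\langle\mathcal Uy,\mathcal P\mathcal Uy\rangle^{1/\tau}\le\langle\mathcal Uy,\mathcal P^{1/\tau}\mathcal Uy\rangle.$$

Summing over an orthonormal eigenbasis of $\Gamma$ yields

$$\tau\operatorname{tr}\Gamma^{1/\tau}\le\tau\operatorname{tr}(\mathcal U^*\mathcal P^{1/\tau}\mathcal U)=\omega_U(4,1)/v^2.$$

The same argument applies to $\Gamma'$. Hence the squared norm of the first array is at most $v^2(\omega_U(4,1)+\omega_U(2,3))$. The second array is bounded in the same way. $\square$

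### 4.3. Proof of Theorem 4.1

There are five steps. All integrands and their derivatives grow at most exponentially in the Gaussian variables. This justifies differentiation under the expectation and Gaussian integration by parts.

**1. Interpolate.** Fix $k\ge2$, and let

$$Y_1\equiv\sum_iM_i\otimes D_i,\qquad Y_0\equiv\sum_iM_i\otimes W_i,$$

where all $D_i$ and $W_i$ are independent and of order $k$. The $D_i$ are diagonal with independent standard normal entries. The $W_i$ are symmetric, with independent centered normal entries of variance $1/k$ on and above the diagonal.

For $a\in\{0,1\}$, write $Y_a$ as a Gaussian series with coefficients $U_i^{(a)}$. The matrix $Y_1$ is a direct sum of $k$ independent copies of $X$, and has parameters $\sigma$ and $v$. The matrix $Y_0$ has parameters $\sigma$ and $v\sqrt{2/k}\le v$. Since $\mathbb ED_i^2=\mathbb EW_i^2=I$, for $M\in\mathbb S$ we have

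$$\sum_iU_i^{(a)}(M\otimes I)U_i^{(a)}=\Big(\sum_iM_iMM_i\Big)\otimes I,\qquad a\in\{0,1\}.\tag{4.2}$$

For $0\le q\le1$ and $\theta>0$, set

$$Y_q\equiv\sqrt q\,Y_1+\sqrt{1-q}\,Y_0,\qquad\Psi(q,\theta)\equiv\mathbb E\operatorname{tr}e^{\theta Y_q}.$$

The coefficients $V_j$ of $Y_q$ are the matrices $\sqrt q\,U_i^{(1)}$ and $\sqrt{1-q}\,U_i^{(0)}$. Thus $\sum_j[V_j]\preceq v^2\mathcal I$.

**2. Differentiate.** Fix $0<q<1$ and $\theta\le\vartheta/v$. Let $Y$ and $Y'$ be copies of $Y_q$ whose corresponding Gaussian variables have correlation $\rho\in[0,1]$. For $a\in\{0,1\}$ define

$$h_a(\rho)\equiv\mathbb E\int_0^1\sum_i\operatorname{tr}\big(U_i^{(a)}e^{s\theta Y}U_i^{(a)}e^{(1-s)\theta Y'}\big)\,ds\ \ge0.$$

Let $h_q\equiv qh_1+(1-q)h_0$, which is the same expression with the coefficients $V_j$. Gaussian integration by parts and Duhamel's formula give

$$\partial_\theta\Psi=\theta\,h_q(1),\qquad\partial_q\Psi=\frac{\theta^2}2\big(h_1(1)-h_0(1)\big).\tag{4.3}$$

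The law of $Y_q$ is invariant under conjugation by $I\otimes\Pi$ for every signed permutation matrix $\Pi$. Hence $\mathbb Ee^{s\theta Y_q}$ has the form $M\otimes I$. At $\rho=0$ the two copies are independent, so (4.2) implies

$$h_0(0)=h_1(0)\equiv h.$$

**3. Bound the dependence on the correlation.** For standard normal vectors $g,g'$ with correlation $\rho$,

$$\frac d{d\rho}\,\mathbb E\,\phi(g)\psi(g')=\sum_j\mathbb E\,\partial_j\phi(g)\,\partial_j\psi(g').$$

With Duhamel's formula this gives

$$h_a'(\rho)=\frac{\theta^2}6\,\mathbb E\sum_{i,j}\operatorname{tr}\big(U_i^{(a)}e^{s_1\theta Y}V_je^{s_2\theta Y}U_i^{(a)}e^{s_3\theta Y'}V_je^{s_4\theta Y'}\big).$$

The expectation now includes an independent point $(s_1,\dots,s_4)$ that is uniform on the simplex. The factor $1/6$ is the volume of the region of integration.

Apply Lemma 4.3 with $P_1=P_2=e^{\theta Y}$ and $P_3=P_4=e^{\theta Y'}$. For $l\ne l'$, the ratio $s_l/(s_l+s_{l'})$ is uniform on $[0,1]$ and independent of $s_l+s_{l'}$, which has mean $1/2$. Therefore each $\omega_U$ term has expectation $h_a(\rho)/2$, and each $\omega_V$ term has expectation $h_q(1)/2$. Since $\theta v\le\vartheta$,

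$$|h_a'(\rho)|\le\frac{\vartheta^2}{12}\big(h_a(\rho)+h_q(1)\big).\tag{4.4}$$

**4. Compare the derivatives of $\Psi$.** Let $\bar h$ be the maximum of $h_a(\rho)$ over $a\in\{0,1\}$ and $\rho\in[0,1]$. From (4.4) follows $|h_a(\rho)-h|\le\vartheta^2\bar h/6$. Hence $\bar h\le6h/5$, and then $|h_a(1)-h|\le\vartheta^2h/5$. In particular $h_q(1)\ge4h/5$, and

$$h_1(1)-h_0(1)\le\tfrac25\vartheta^2h\le\tfrac12\vartheta^2h_q(1).$$

By (4.3), we have $\partial_q\Psi\le(\vartheta^2\theta/4)\,\partial_\theta\Psi$ whenever $\theta\le\vartheta/v$. Thus $\Psi(q,\theta_q)$ is nonincreasing in $q$ along the curve $\theta_q\equiv(\vartheta/v)e^{-\vartheta^2q/4}$. Comparing $q=1$ with $q=0$ gives

$$k\,\mathbb E\operatorname{tr}e^{\theta_1X}\le\mathbb E\operatorname{tr}e^{\theta_0Y_0}\le nk\,\mathbb Ee^{\theta_0\|Y_0\|_2}.$$

**5. Pass to the limit.** The norm $\|Y_0\|_2$ is a Lipschitz function of the Gaussian variables with constant $v\sqrt{2/k}$. Gaussian concentration gives

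$$\mathbb Ee^{\theta_0\|Y_0\|_2}\le\exp\big(\theta_0\,\mathbb E\|Y_0\|_2+\theta_0^2v^2/k\big).$$

By (4.1), $\mathbb E\|Y_0\|_2\le2\sigma+C\sqrt{\sigma v}\,k^{-1/4}\ln^{3/4}(nk)$. Letting $k\to\infty$ yields

$$\mathbb E\operatorname{tr}e^{\theta_1X}\le ne^{2\sigma\theta_0}.$$

By Markov's inequality, the largest eigenvalue of $X$ is at least

$$(2\sigma\theta_0+u)/\theta_1=e^{\vartheta^2/4}(2\sigma+vu/\vartheta)$$

with probability at most $ne^{-u}$. The same holds for $-X$. $\square$

## 5. Lower bounds

A *rule* is a possibly randomized map from $A_s$ to a nonsingular $P\in\mathbb R^{n\times n}$. It *succeeds* on $A$ if $\kappa(AP^{-1})\le1+\epsilon$ with probability at least $3/4$. Parts 2 and 3 below concern the sampling step alone, so there we take $\mathcal F=I$.

**Theorem 5.1.** Let $n$ be even and sufficiently large, and let $0<\epsilon\le1/10$.

1. Let $m\ge Cn/\epsilon^2$, and let $\mathcal F$ be a random orthogonal matrix whose law does not depend on $A$. A rule that succeeds on every $A$ of rank $n$ needs $c\ge n/(C\epsilon^2)$.
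2. For infinitely many $m$, a rule that succeeds on every $A$ whose leverage scores lie within $(1\pm4\epsilon)n/m$ needs $c\ge n\ln n/(C\epsilon^2)$.
3. For infinitely many $m$, a rule that succeeds on every $A$ whose leverage scores all equal $n/m$ needs $c\ge n\ln n/(C\epsilon)$.

*Proof.* The *spread* of two positive definite matrices $G,G'$ is the ratio of the largest and smallest values of $y^TGy/y^TG'y$. If $\kappa(G^{1/2}P^{-1})$ and $\kappa(G'^{1/2}P^{-1})$ are both at most $\kappa_0$, then the spread is at most $\kappa_0^4$.

We use Fano's inequality in the following form. Suppose that $k$ laws each have Kullback–Leibler divergence at most $\Delta$ from a fixed law. Then a uniformly chosen one among them can be identified with probability at most $(\Delta+\ln2)/\ln k$.

*Part 1.* This is the standard reduction to covariance estimation. Choose $k\ge e^{n/C}$ unit vectors $y_j$ with $|y_j^Ty_l|\le1/2$ for $j\ne l$. Let $G_j\equiv I+10\epsilon\,y_jy_j^T$. Evaluating at $y_j$ and $y_l$ shows that $G_j$ and $G_l$ have spread at least $(1+6\epsilon)^2>(1+\epsilon)^8$.

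Let $A=XG_j^{1/2}$, where $j$ is uniform and $X\in\mathbb R^{m\times n}$ is standard Gaussian. Since $m\ge Cn/\epsilon^2$, we have $\kappa(X)\le1+\epsilon$ with probability at least $0.99$. Hence with probability at least $0.74$ we have $\kappa(G_j^{1/2}P^{-1})\le(1+\epsilon)^2$, which identifies $j$.

Given $S$ and $\mathcal F$, the distinct rows of $A_s$ are, up to scale, at most $c$ independent centered normal vectors with covariance $G_j$. Each has divergence at most $25\epsilon^2$ from the standard normal law. Thus $0.74\ln k\le25c\epsilon^2+\ln2$.

*Part 2.* Let $b\equiv\lfloor1/(4\epsilon)\rfloor$ and $m=nb+1$. Let $A^{(j)}$ contain $b$ copies of each row of $I$, and one more copy of $e_j^T$. Its leverage scores are $1/b$ and $1/(b+1)$, which lie in the stated range.

Different Gram matrices have spread $(1+1/b)^2>(1+\epsilon)^4$, so a successful rule identifies $j$. The divergence of one sampled row from a uniformly chosen row of $I$ is at most its chi-squared divergence, which is $(n-1)/m^2\le1/(nb^2)$. Thus $\frac34\ln n\le c/(nb^2)+\ln2$.

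*Part 3.* With the same $b$, let $A$ be block diagonal with $n/2$ blocks of two columns each. A block has $b$ rows $(1,0)$, $b$ rows $(0,1)$, and one special row $\sqrt{b/(2b-1)}\,(1,\pm1)$. Thus $m=n(2b+1)/2$.

The Gram matrix of a block has eigenvalue $b(2b+1)/(2b-1)$ along the special row, and eigenvalue $b$ orthogonal to it. Hence the special row has leverage score $2/(2b+1)=n/m$. The other $2b$ scores of the block are equal by symmetry, and all of its scores sum to two. So they also equal $n/m$.

Different sign patterns give Gram matrices with spread $((2b+1)/(2b-1))^2>(1+\epsilon)^4$. Choose the signs independently and uniformly. If some special row is not sampled, the conditional probability of success is at most $1/2$. So all special rows must be sampled with probability at least $1/2$.

The number $U$ of missed special rows is a sum of negatively correlated indicators. Chebyshev's inequality gives $\mathbb P(U=0)\le1/\mathbb EU$. Therefore $\mathbb EU=\frac n2(1-1/m)^c\le2$, and $c\ge(m-1)\ln(n/4)$.

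In parts 2 and 3, stacking copies of the matrices makes $m$ arbitrarily large, and changes the law of $A_s$ only by a scalar factor. $\square$

Part 1 shows that Corollary 3.3 has the optimal order for fixed $\gamma$ and $\epsilon\le\ln^{-3/2}n$. Part 2 shows that the improvement over (1.1) requires labels that are accurate on the scale of $\epsilon$. Part 3 shows that a term in $1/\epsilon$ is necessary in Corollary 3.2. Whether its factor $\ln^{3/2}n$ can be lowered to $\ln n$ remains open.
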